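\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization error lower bounds for bounded updates:\\ coordinate and layer clipping can overfit smooth convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Zheng bound the generalization error of an iterative algorithm through the size of its updates, and suggest clipping to keep the updates bounded. We show that clipping can itself cause, up to a constant, the largest error that bounded updates permit. Consider SGD with $n$ samples and total step size $\tau$ on convex, Lipschitz, $\beta$-smooth losses. Without clipping its error is $\mathcal{O}(\tau/n)$. With coordinate clipping, the worst-case error has a sharp threshold at $\beta\tau=8\log n$. Below the threshold it is polynomially smaller than $\tau$. Above the threshold it is $\Theta(\tau)$, already in dimension $\mathcal{O}(n)$ and after a constant number of epochs. We also classify the rules that rescale each layer of the gradient by a positive continuous function of the layer norms. Such a rule has error $\Theta(\tau)$ once $\beta\tau$ is a large multiple of $\log n$, unless the ratios between its scaling factors are constant. In that case the error is $\mathcal{O}(\tau/\sqrt n)$ in every dimension.
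\end{abstract}

\section{Introduction}

A learning algorithm sees the empirical risk and is judged by the population risk. The expected difference between the two is its generalization error. One would like to control this error through properties of the optimizer that are easy to enforce.

\citet{fu2023} study one such property. They write the $t$-th update as $\eta u_t$ and assume $\|u_t\|\le L$. Building on the information-theoretic bounds of \citet{xu2017} and \citet{neu2021}, they obtain rates $n^{-1/3}$ or $n^{-1/2}$ when the total step size $\tau=\eta T$ is constant. If the dimension $d$ is proportional to $n$, these rates need either a flat loss or an entropy condition on the algorithm. Otherwise the bound is $\mathcal{O}(1)$. They observe that clipping makes any algorithm fit their framework. They leave open how clipping changes an algorithm, and how to benefit from convexity.

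These questions suggest an improvement. SGD on smooth convex losses has error $\mathcal{O}(\tau/n)$ in every dimension \citep{hardt2016}, and clipping only shortens its steps. One might therefore expect the $\mathcal{O}(1)$ bound to be replaceable by a vanishing one, at least for clipped SGD on convex losses.

This paper determines how far that improvement goes. It holds for every form of clipping until $\beta\tau$ reaches $8\log n$. For coordinate clipping it fails just beyond this point, where the error reaches the order of the length of the trajectory. The reason is that clipping can slow different parts of the model on different examples. Descent steps on convex functions then combine into exponential growth in $\Omega(n)$ directions at once.

Our contributions are the following:
\begin{itemize}
\item We give a condition on an update rule under which its error is $\Omega(\tau)$ on a smooth convex problem with $d=\mathcal{O}(n)$ and $T=\mathcal{O}(n)$ (Theorem~\ref{thm:lower}).
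\item We prove that for coordinate clipping this happens at $\beta\tau=(8+o(1))\log n$, and that no projection onto a convex set overfits earlier (Theorems~\ref{thm:upper} and~\ref{thm:threshold}).
\item We determine which layer-wise rules overfit in this way (Theorem~\ref{thm:dichotomy}). Two layers and an arbitrarily small variation in their relative scaling are enough.
\end{itemize}

\section{Related works}

The relevant literature falls into two groups: upper bounds based on stability, and lower bounds based on explicit convex problems. In the first group, \citet{hardt2016} use the nonexpansiveness of smooth convex gradient steps, and \citet{bassily2020} obtain $\mathcal{O}(\eta\sqrt T+\tau/n)$ without smoothness. \citet{song2021} show that clipped gradients need not form the gradient field of a convex function. Stability bounds for norm-clipped methods appear in \citet{zenglei2026}, \citet{zeng2026} and \citet{chen2026}.

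In the second group, \citet{feldman2016} uses an error-correcting code to make an empirical risk minimizer overfit in linear dimension. Lower bounds for gradient methods on non-smooth losses are given by \citet{amir2021}, \citet{livni2024}, \citet{schliserman2025}, \citet{vansover2025} and \citet{burla2026}, and on smooth losses by \citet{zhang2023}. These concern unclipped steps, so by the stability bounds they vanish when $\tau=\Theta(1)$ and $T\ge n$. For other optimizers, \citet{attia2021} prove exponential instability of Nesterov's method on smooth convex functions, and \citet{wilson2017} give a least squares problem on which adaptive methods converge to a solution that generalizes badly. \textbf{To our knowledge, no earlier work obtains a non-vanishing generalization error for clipped SGD on convex losses with $\tau=\Theta(1)$, or locates the time at which it appears.}

\section{Preliminary}

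We write $\|\cdot\|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. Logarithms are natural. A \emph{$(G,\beta)$-instance} consists of a distribution $\mu$ and a loss $f(w,z)\ge0$ that is convex, $G$-Lipschitz and $\beta$-smooth in $w\in\R^d$ for every $z$. Here $\beta$-smooth means that the gradient is $\beta$-Lipschitz. For $S_n=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, the two risks are
\[
F_\mu(w)=\bE_{z\sim\mu}f(w,z),\qquad F_{S_n}(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]

An \emph{update rule} is a map $\Phi$, specified in each dimension, with $\|\Phi(g)\|\le L$ for $\|g\|\le G$. It defines the algorithm
\begin{equation}\label{eq:alg}
W_0=0,\qquad W_t=W_{t-1}-\eta\,\Phi\big(\nabla f(W_{t-1},z_{i_t})\big),\qquad t\in[T],
\end{equation}
which has bounded updates in the sense of \citet{fu2023}. Training lasts $E\ge1$ epochs, so $T=En$, and we put $\tau=\eta T$. Each epoch follows a permutation of $[n]$, and the permutations are independent of $S_n$. This covers cyclic order and random reshuffling. The generalization error is
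\[
\gen=\bE\big[F_\mu(W_T)-F_{S_n}(W_T)\big].
\]
The risks agree in expectation at $W_0$, and $\|W_T\|\le L\tau$. Hence we always have the trivial bound
\begin{equation}\label{eq:trivial}
|\gen|\le 2GL\tau .
\end{equation}

A \emph{clipping rule} is the Euclidean projection onto a nonempty closed convex subset of the ball of radius $L$. We use three examples.
\begin{itemize}
\item \emph{Norm clipping} projects onto the ball itself.
\item \emph{Coordinate clipping} truncates every entry to $[-L/\sqrt d,L/\sqrt d]$.
\item \emph{Layer clipping} splits the gradient into $m$ layers of equal size and projects each onto the ball of radius $L/\sqrt m$. The number $m$ does not grow with $n$.
\end{itemize}

\section{Generalization bound}

We first prove a lower bound for all rules with a certain expansion property. We then apply it to clipping and match it from above.

\subsection{Lower bound for expanding update rules}

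A four-dimensional calculation shows the mechanism. The vectors
\begin{equation}\label{eq:v}
v_k=\tfrac12(1,1,1,1)-e_k,\qquad k\in[4],
\end{equation}
are orthonormal. Put $s_k=\ip{v_k}{w}$, and give an example of type $k$ the convex loss $\beta s_k^2/2$. Suppose that on such an example only the $k$-th coordinate can respond to this loss, because a linear term has saturated the other three. The step lowers $s_k$ by $\eta\beta s_k/4$ and raises each other $s_l$ by the same amount. If the type is uniformly random, $s_1+\dots+s_4$ grows on average by the factor $1+\eta\beta/8$.

The next definition asks for this behavior along exponentially many directions $u$, together with some memory $B_0w$ in which the sample can be recorded.

\begin{definition}[Expanding rule]\label{def:exp}
Let $\rho>0$. A rule $\Phi$ is \emph{$\rho$-expanding at level $G$} if there are constants $J\ge2$, $r>0$ and $M\ge1$ with the following property. For each power of two $N$ there are a dimension $d\le MN$, vectors $b_1,\dots,b_J\in\R^d$ and linear maps $B_0,\dots,B_J:\R^d\to\R^N$ such that, for every $k\in[J]$:
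\begin{enumerate}
\item $\|b_k\|\le G-5r$, and $\|B_0w\|^2+\|B_kw\|^2\le\|w\|^2$ for all $w$.
\item If $u\in\{\pm N^{-1/2}\}^N$, $\theta\in[0,2r]$ and $\|y\|_1\le3r$, then $p=\Phi(b_k+\theta B_k^\top u+B_0^\top y)$ satisfies
\[
B_0p=\alpha y,\qquad -B_lp=c_l\,\theta u\quad(l\in[J])
\]
for some scalars, which may depend on $(k,u,\theta,y)$, with
\[
\tfrac1M\le\alpha\le M,\qquad |c_l|\le M,\qquad c_l\ge0\ \ (l\ne k),\qquad \textstyle\sum_{l}c_l\ge J\rho .
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\Phi$ be $\rho$-expanding at level $G$, and let $\gamma\in(0,1)$. There is $n_0$, depending only on $\gamma,\rho,G,L,J,r,M$, such that the following holds. If
\[
n\ge n_0,\qquad E\ge\frac{100M^2}{\gamma},\qquad \beta\tau\ge\frac{(1+\gamma)\log n}{\rho},
\]
then some $(G,\beta)$-instance in dimension $d\le48Mn$ has
\[
\gen\ge\frac{\gamma\rho r^2}{13J}\,\tau .
\]
\end{theorem}

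\begin{remark}
By \eqref{eq:trivial} the order $\tau$ is optimal. The instance does not depend on $E$ or on the order of the examples. Taking smaller steps over more epochs, with $\tau$ fixed, therefore does not help.
\end{remark}

\paragraph{Proof sketch:} The full proof is in Appendix~\ref{app:lower}. Each example has a type in $[J]$ and a label in $[2n]$. Each set $A$ of labels has a codeword $u_A$. \textbf{Step 1} The early epochs record the set $A$ of training labels in the memory, with entries of size $\Omega(\tau/n)$. \textbf{Step 2} A small term in the loss reads the memory and creates a displacement of size $\tau n^{-1-o(1)}$ along $u_A$. \textbf{Step 3} The displacement grows at exponential rate about $\rho\beta$ until the gradients saturate, and at constant speed afterwards. \textbf{Step 4} Along $u_A$ the loss rises twice as fast for labels outside $A$ as for labels inside $A$.

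\paragraph{Technique novelty:} Step 4 adapts the construction of \citet{feldman2016}. Storing the sample in the iterate is an idea from the non-smooth lower bounds \citep{amir2021,livni2024,schliserman2025}, which use a discontinuous gradient to act on what is stored. We decode at a scale so small that smoothness and convexity survive, and let the update rule magnify the result. The decoder is confined to a neighborhood of radius $\mathcal{O}(\tau/n)$, so its output can be nearly as large as the influence of one example. The magnification needed is then only $n^{1+o(1)}$, which gives the sharp constant below.

\subsection{The sharp threshold for clipped updates}

\begin{theorem}\label{thm:upper}
For every clipping rule, every $(G,\beta)$-instance in any dimension, and $\eta\beta<4$,
\[
|\gen|\le\frac{2GL\tau}{n}\exp\Big(\frac{\beta\tau}{8-2\eta\beta}\Big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines the argument of \citet{hardt2016} with a known estimate for the composition of two firmly nonexpansive maps \citep[see][]{ryu2022}. It assumes the worst expansion at every step, so it may look wasteful. Our main result shows that it predicts the overfitting time exactly.

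\begin{theorem}\label{thm:threshold}
Fix $\gamma\in(0,1)$ and $G\ge L$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $\beta\tau\le8(1-\gamma)\log n$, then every clipping rule satisfies $|\gen|\le3GL\tau\,n^{-\gamma}$ on every $(G,\beta)$-instance.
\item[(b)] If $\beta\tau\ge8(1+\gamma)\log n$ and $E\ge C/\gamma$, then coordinate clipping has
\[
\gen\ge c\,\gamma L^2\tau
\]
on some $(G,\beta)$-instance in dimension $d\le Cn$. Here $c,C>0$ are absolute constants.
\item[(c)] If $m\ge4$ and $G>3L$, then (b) holds for layer clipping with $8$ replaced by $8/(1-3L/G)$, and with $c,C$ depending on $m$ and $G/L$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we have $\eta\beta\le8(\log n)/n$, so the exponent in Theorem~\ref{thm:upper} is at most $(1-\gamma)\log n+o(1)$. Parts (b) and (c) follow from Theorem~\ref{thm:lower} and Proposition~\ref{prop:exp}.
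\end{proof}

\begin{remark}
Part (b) allows $G=L$. Unclipped SGD then already has updates bounded by $L$, and on the same instance its error is at most $2L^2\tau/n$ (Appendix~\ref{app:upper}). Clipping the coordinates multiplies the error by $\Omega(n)$.
\end{remark}

\section{Analysis}

\subsection{Which update rules overfit}

A \emph{layer-wise rule} splits $g$ into $m\ge2$ layers $g^1,\dots,g^m$ of equal size and returns
\[
\Phi(g)^i=\alpha_i\big(\|g^1\|,\dots,\|g^m\|\big)\,g^i,\qquad i\in[m].
\]
The \emph{gains} $\alpha_i$ are positive continuous functions on $\{\nu\in[0,\infty)^m:\|\nu\|\le G\}$, the same in every dimension. We call the rule \emph{proportional} if every ratio $\alpha_i/\alpha_{i'}$ is constant.

\begin{proposition}\label{prop:exp}
The following rules are $\rho$-expanding at level $G$.
\begin{enumerate}
\item[(a)] Coordinate clipping with $G\ge L$, for $\rho=1/8$. One can take $J=4$, $r=L/100$ and $M=9$.
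\item[(b)] Layer clipping with $m\ge4$ and $G>3L$, for $\rho=(1-3L/G)/8$. One can take $J=4$, $r=L/(10\sqrt m)$ and $M=3mG/L$.
\item[(c)] Every layer-wise rule that is not proportional, for some $\rho>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exp}. The exception in (c) is necessary, so we obtain a complete classification.

\begin{theorem}\label{thm:dichotomy}
For each layer-wise rule there are $c,C>0$, depending only on $G$ and the gains, such that:
\begin{enumerate}
\item[(a)] If the rule is not proportional, $n,E\ge C$ and $\beta\tau\ge C\log n$, then some $(G,\beta)$-instance in dimension $d\le Cn$ has $\gen\ge c\tau$.
\item[(b)] If the rule is proportional, then $|\gen|\le C\tau/\sqrt n$ on every $(G,\beta)$-instance, for all $d$, $E$ and $\beta$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:exp}(c). Part (b) is auxiliary. It shows that (a) covers every rule that it can, and is proved in Appendix~\ref{app:prop}.

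Norm clipping is proportional, also when combined with fixed per-layer learning rates. Layer clipping with $m\ge2$ is not proportional as soon as it can be active, that is, when $G>L/\sqrt m$. Layer normalization of the gradient, $g^i\mapsto g^i/(\|g^i\|+\epsilon)$, is not proportional either. The update clip of \citet{fu2023} multiplies all gains by a common factor, so adding it to a rule of type (a) gives another rule of type (a).

\begin{remark}
The lower bounds for layer clipping also hold for clipping the singular values of a gradient matrix with $m$ rows at $L/\sqrt m$. Place layer $i$ in row $i$, on its own set of columns, and let the loss ignore all other entries. The rows of each gradient are then orthogonal, so clipping the singular values is the same as clipping the rows.
\end{remark}

\subsection{Compared with \citet{fu2023}}

\begin{table}[h]
\centering
\caption{Worst-case error on convex Lipschitz losses for $\eta T=1$, when $d/n$, $T/n$ and $\beta/\log n$ are bounded and sufficiently large. All rows have bounded updates.}
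\label{tab:rates}
\medskip
\begin{tabular}{l|c|l}
\hline
Update rule & Error & Source\\
\hline
No clipping & $\mathcal{O}(1/n)$ & \citet{hardt2016}\\
Proportional layer-wise rules & $\mathcal{O}(1/\sqrt n)$ & Theorem~\ref{thm:dichotomy}(b)\\
All other layer-wise rules & $\Theta(1)$ & Theorem~\ref{thm:dichotomy}(a)\\
Coordinate clipping & $\Theta(1)$ & Theorem~\ref{thm:threshold}(b)\\
\hline
\end{tabular}
\end{table}

For $R$-sub-Gaussian losses, Fu and Zheng prove $|\gen|\le\sqrt{R^2\mathbb V/(n\sigma^2)}+\Delta_\sigma$. Here $\mathbb V=\mathcal{O}(L^2\tau^2)$ is the variance of the accumulated update, and $\Delta_\sigma$ is the change in the error caused by adding $\mathcal N(0,\sigma^2I)$ noise to $W_T$.

\paragraph{The worst case of $\Delta_\sigma$ occurs.} For $\tau=1$ our losses are $\mathcal{O}(1)$ on the ball of radius $L$, which contains the iterates. Smoothly capping larger values makes $R=\mathcal{O}(1)$ and changes nothing on that ball. Their inequality and our lower bound then force $\Delta_\sigma=\Omega(1)=\Omega(d\sigma^2)$ when $\sigma^2$ is a large constant multiple of $1/n$. Thus their $\mathcal{O}(1)$ rate for $d=\Theta(n)$ is attained by clipped SGD, with smoothness $\mathcal{O}(\log n)$ and a loss that is convex wherever the algorithm can go. For constant smoothness and convex losses, Theorem~\ref{thm:upper} improves that rate to $\mathcal{O}(1/n)$ for every clipping rule.

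\paragraph{Small batches do not replace the entropy condition.} Their $n^{-1/2}$ rate assumes that the accumulated update has nonnegative differential entropy given the sample and the initialization. They suggest small batches as one way to obtain this. Our lower bound has batch size one and allows random reshuffling, so small batches alone do not give that rate. Their theorem is not contradicted, since the conditional law of our update is discrete.

\subsection{Compared with stability based method}

Instability alone does not imply overfitting, because two runs can separate and both generalize. A lower bound on the error must make the output identify a constant fraction of the sample, in a form that a smooth convex loss can detect. Theorem~\ref{thm:threshold} shows that, to leading order, this takes no longer than separating two runs that differ in one example. No other proof technique can therefore certify a longer training time for coordinate clipping over this class of losses.

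\section{Connection to practice}

Layer clipping is used in private training \citep{mcmahan2018}, and coordinate clipping has been studied as a remedy for heavy-tailed gradients \citep{zhang2020}. They enforce the same bound on the update as norm clipping. Table~\ref{tab:rates} shows that the three have different worst-case guarantees. An analysis that aims to explain their success in practice must use more than the norm of the update, convexity and smoothness.

Our instances are adversarial. The set of saturated coordinates varies systematically between examples, and the loss is built from exponentially many codewords. We do not claim that neural networks behave this way.

\section{Future Work}

Two quantitative questions remain. One is the exact exponent of the error below the threshold. The other is the exact threshold for layer clipping with two or three layers, or with bounded $G/L$. It would also be useful to extend the classification to rules with momentum.

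\section{Limitation}

We treat constant step sizes and batch size one. The lower bounds need a sufficiently large constant number of epochs, so they do not cover single-epoch training. They concern the generalization error and make no statement about excess risk. They match \eqref{eq:trivial} up to constants that depend on the rule, on $\gamma$ and on $G/L$, and we have not optimized these constants.

\section{Conclusion}

Generalization depends on how an update is bounded. On smooth convex losses, coordinate clipping raises the worst-case error of SGD from $\mathcal{O}(\tau/n)$ to $\Theta(\tau)$, and reaches that level at $\beta\tau=(8+o(1))\log n$. Every layer-wise rule that is not proportional does the same in logarithmic time.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all appendices we condition on the permutations. Replacing $f(w,z)$ by $\tau f(w/\tau,z)$ and the step size $1/T$ by $\tau/T$ multiplies the iterates and the error by $\tau$. It also divides the smoothness by $\tau$ and preserves the Lipschitz constant. We may therefore assume $\tau=1$, so that $\eta=1/(En)\le1/n$ and $\beta\ge(1+\gamma)(\log n)/\rho$. Asymptotic notation refers to $n\to\infty$ and is uniform in $E$ and the permutations. We take $n$ large throughout.

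\subsection{The instance}

Let $\mu$ be uniform on $[J]\times[2n]$. For $z=(k,j)$ we call $k$ the type and $j$ the label. Let $N\in[24n,48n)$ be a power of two, and take $d,b_k,B_l$ from Definition~\ref{def:exp}.

There are codewords $u_A\in\{\pm N^{-1/2}\}^N$, one for each $A\subseteq[2n]$, with $\ip{u_A}{u_{A'}}\le1/2$ for $A\ne A'$. Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $16^ne^{-N/8}<1$. Set
\[
\beta_0=\frac{(1+3\gamma/4)\log n}{\rho},\qquad
\lambda=\frac1{8M},\qquad
\kappa=\frac{\gamma}{100M^2},\qquad
\delta=\frac{r\kappa}{2Mn}.
\]
Note that $\beta_0\to\infty$, $\beta_0\delta\to0$ and $\kappa E\ge1$.

\paragraph{The amplifier.} For a label $j$, let $K_j\subset\R^N$ be the convex hull of the centered ball of radius $r$ and the points $2ru_A$ with $j\notin A$. Define
\[
h_j(s)=\max_{p\in K_j}\Big(\ip ps-\frac{\|p\|^2}{2\beta_0}\Big).
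\]
This function is nonnegative and convex. Its gradient is the projection of $\beta_0s$ onto $K_j$, so it is $\beta_0$-smooth. It equals $\beta_0\|s\|^2/2$ for $\|s\|\le r/\beta_0$. For $\xi\ge-r/\beta_0$,
\begin{equation}\label{eq:h}
\nabla h_j(\xi u_A)=
\begin{cases}
\min(\beta_0\xi,r)\,u_A,&j\in A,\\
\min(\beta_0\xi,2r)\,u_A,&j\notin A.
\end{cases}
\end{equation}
To see this, let $r'=r$ in the first case and $r'=2r$ in the second. Then $K_j$ contains the segment $[-ru_A,r'u_A]$ and lies in the half-space $\{p:\ip p{u_A}\le r'\}$.

\paragraph{The decoder.} Write memory vectors as $a=(a_0,\dots,a_{N-1})$. The entry $a_0$ serves as a clock, and $\bar a=(a_1,\dots,a_{2n})$ records labels. The closed convex sets
\[
\Omega_A=\{\bar a\in\R^{2n}:\ a_j\ge\delta\text{ for }j\in A,\ \ a_j=0\text{ for }j\notin A\}
\]
are at pairwise distance at least $\delta$. Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define the nondecreasing gate $\chi(a_0)=\psi\big((5Mr\kappa-a_0)/\delta\big)$ and
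\[
\Gamma(s,a)=\chi(a_0)\sum_{A\subseteq[2n]}\psi\Big(\frac{\dist(\bar a,\Omega_A)}{\delta}\Big)\,\psi\Big(\frac{\|s\|}{\delta}\Big)\ip{u_A}{s}.
\]

\begin{lemma}\label{lem:decoder}
For an absolute constant $C_0\ge1$, we have $\|\nabla\Gamma\|\le C_0$ and $\Gamma$ is $(C_0/\delta)$-smooth.
\end{lemma}

\begin{proof}
The supports of the summands are at distance at least $\delta/2$ from each other, so it suffices to bound one term. The function $\dist(\cdot,\Omega_A)^2$ has a $2$-Lipschitz gradient of norm $2\dist(\cdot,\Omega_A)$. Also, $t\mapsto\psi(\sqrt t)$ is smooth and compactly supported on $[0,\infty)$. Hence $\psi(\dist(\bar a,\Omega_A)/\delta)$ is bounded by $1$, is $\mathcal{O}(1/\delta)$-Lipschitz and is $\mathcal{O}(1/\delta^2)$-smooth. The same holds for $\chi$. For $\psi(\|s\|/\delta)\ip{u_A}s$ the three bounds are $\mathcal{O}(\delta)$, $\mathcal{O}(1)$ and $\mathcal{O}(1/\delta)$. The product rule gives the claim.
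\end{proof}

Put $\varepsilon=\lambda\delta/C_0=\Theta(1/n)$. Then $\varepsilon\Gamma$ is $\lambda$-smooth and $\|\varepsilon\nabla\Gamma\|\le\lambda\delta\le r/4$.

\paragraph{The loss.} Fix a nonnegative convex $G^{-2}$-smooth function $\varphi:\R\to\R$ with $\varphi'=1$ on $[-GL,\infty)$. Define
\begin{align*}
H_j(s,a)&=h_j(s)+\frac\lambda2\Big\|a-\frac r\lambda(e_0+e_j)\Big\|^2+\varepsilon\Gamma(s,a)+1,\\
f_0(w,(k,j))&=\varphi(\ip{b_k}w)+H_j(B_kw,B_0w),\\
f(w,z)&=\inf_{w'}\big(f_0(w',z)+G\|w-w'\|\big).
\end{align*}

\begin{lemma}\label{lem:instance}
The pair $(\mu,f)$ is a $(G,\beta)$-instance. Wherever $\|\nabla f_0\|\le G$, the functions $f$ and $f_0$ have the same value and gradient.
\end{lemma}

\begin{proof}
On $\{\|s\|<r/\beta_0\}$, the function $H_j-\varepsilon\Gamma$ is a quadratic with Hessian at least $\lambda I$, so $H_j$ is convex there. On $\{\|s\|>\delta/4\}$ we have $\Gamma=0$, so $H_j$ is locally convex there. These open sets cover the space, so $H_j$ is convex. It is also nonnegative and $(\beta_0+\lambda)$-smooth. By the first condition of Definition~\ref{def:exp}, $f_0$ is nonnegative, convex and smooth with constant $\beta_0+\lambda+1\le\beta$.

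The function $f$ is nonnegative, convex and $G$-Lipschitz. Its conjugate is the restriction of $f_0^*$ to the ball of radius $G$. This is $(1/\beta)$-strongly convex, so $f$ is $\beta$-smooth. If $\|\nabla f_0(w,z)\|\le G$, the infimum is attained at $w'=w$. Then $f\le f_0$ with equality at $w$, so the gradients agree there.
\end{proof}

\subsection{The trajectory}

Let $A$ be the set of labels in $S_n$, and write $u=u_A$. At a given time $t$ write $a=B_0W_t$.

\begin{lemma}\label{lem:traj}
For every sample and every $0\le t\le T$:
\begin{enumerate}
\item[(i)] The vector $a$ is nonnegative and supported on $\{0\}\cup A$. If label $j$ has been used $m_j$ times so far, then
\[
\frac{r\eta t}{2M}\le a_0\le2Mr\eta t,\qquad \|\bar a\|_1\le Mr\eta t,\qquad a_j\ge\Big(1-\frac{\eta t}8\Big)\frac{\eta r\,m_j}{M}.
\]
\item[(ii)] For all $k\in[J]$ we have $B_kW_t=\xi_ku$, where $x_k:=\xi_k+\varepsilon\chi(a_0)/\beta_0\ge0$.
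\item[(iii)] $\|\nabla f_0(W_t,z)\|\le G$ for every $z$.
\end{enumerate}
Moreover, a step of type $k$ changes each $\xi_l$ by $\eta c_l\theta$, with $c_l$ as in Definition~\ref{def:exp} and, uniformly,
\begin{equation}\label{eq:theta}
\theta=(1+o(1))\min(\beta_0x_k,r).
\end{equation}
\end{lemma}

\begin{proof}
Statements (i) and (ii) hold at $t=0$. Assume them at time $t$, and put $E_1=\lceil\kappa E\rceil\le2\kappa E$.

If $t\le E_1n$, then $a_0\le4Mr\kappa$, so $\chi$ vanishes near $a_0$. If $t\ge E_1n$, then every $j\in A$ has $m_j\ge E_1$. Hence $a_j\ge\frac78\,r\kappa/(Mn)\ge\delta$, and $\bar a\in\Omega_A$. In both cases, for all $s$ and all $a'$ near $a$,
\[
\Gamma(s,a')=\chi(a_0')\,\psi(\|s\|/\delta)\ip us .
\]
Thus at $(\xi_ku,a)$ the gradient of $\Gamma$ in $s$ is a multiple of $u$, and its gradient in $a$ is a multiple of $e_0$. Also $\xi_k\ge-\varepsilon/\beta_0\ge-\delta/8$, so \eqref{eq:h} applies, and $|\ip{b_k}{W_t}|\le GL$. For every $z=(k,j)$ we obtain
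\[
\nabla f_0(W_t,z)=b_k+\theta B_k^\top u+B_0^\top y,\qquad y=\lambda a-r(e_0+e_j)+\zeta e_0,\qquad|\zeta|\le r/4,
\]
for a scalar $\theta$. By (i), $\|y\|_1\le3r/8+2r+r/4\le3r$. If $\xi_k\ge\delta/4$, the decoder does not contribute and $0\le\theta\le2r$. Otherwise $|\theta|\le(\beta_0+\lambda)\delta\le2r$. This proves (iii), so $\nabla f=\nabla f_0$ at $W_t$.

Now let $z$ be the next training example, so $j\in A$. If $\xi_k\le\delta/8$, then
\[
\theta=\beta_0\xi_k+\varepsilon\chi(a_0)=\beta_0x_k\le r.
\]
If $\xi_k>\delta/8$, then $|\theta-\min(\beta_0x_k,r)|\le2\lambda\delta$, while $\min(\beta_0x_k,r)\ge\beta_0\delta/8$. This proves \eqref{eq:theta}. In particular $\theta\in[0,2r]$, and Definition~\ref{def:exp} gives the updates
\[
a\leftarrow a-\eta\alpha y,\qquad \xi_l\leftarrow\xi_l+\eta c_l\theta .
\]

The clock increases by $\eta\alpha(r-\lambda a_0-\zeta)$, which lies in $[\eta r/(2M),\,2M\eta r]$. All other memory entries are multiplied by $1-\eta\alpha\lambda\in[1-\eta/8,1]$, and $a_j$ then gains $\eta\alpha r$. This gives (i) at time $t+1$.

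The gate does not decrease, and neither does $\xi_l$ for $l\ne k$. Finally, $\xi_k$ decreases by at most $2\eta M\beta_0x_k\le x_k$. This gives (ii) at time $t+1$.
\end{proof}

\subsection{The growth}

Put $X=x_1+\dots+x_J$.

\begin{lemma}\label{lem:growth}
With probability $1-o(1)$, we have $X\ge\gamma\rho r/6$ at time $T$.
\end{lemma}

\begin{proof}
Each step increases $\sum_l\xi_l$ by at least $\eta J\rho\theta\ge0$. Let $t_1=\lceil\gamma T/10\rceil$. For $t\ge t_1$, Lemma~\ref{lem:traj}(i) gives $a_0\ge r\gamma/(20M)=5Mr\kappa$. From then on $\chi=1$, the quantity $X$ is nondecreasing, and $\beta_0X\ge\varepsilon$.

Divide the steps after $t_1$ into consecutive windows of $\ell=\lfloor\sqrt n\rfloor$ steps, discarding a final incomplete one. The duration of a window is $\eta\ell$. Call a window \emph{good} if every type occurs in it at least $(1-\gamma/10)\ell/J$ times.

Windows that meet two epochs have total duration at most $E\eta\ell=o(1)$. In any other window the types are independent and uniform, so it is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the good windows have total duration at least $1-\gamma/10-o(1)$. We work on this event.

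Consider a good window, and let $Q=\min(\beta_0X,r)$ at its start. By \eqref{eq:theta}, one step multiplies $\min(\beta_0X,r)$ by at most $1+2\eta\beta_0JM$. Since $\eta\beta_0\ell=o(1)$, we have $\theta\le4Q$ throughout the window. Each $\min(\beta_0x_k,r)$ therefore varies by at most $4\eta\beta_0\ell MQ=o(Q)$ within it. At the start, $\sum_k\min(\beta_0x_k,r)\ge Q$, because all $x_k$ are nonnegative. So the values of $\theta$ in the window sum to at least $(1-\gamma/10-o(1))\ell Q/J$, and $X$ increases by at least
\begin{equation}\label{eq:growth}
(1-\gamma/8)\,\rho\,\eta\ell\,\min(\beta_0X,r).
\end{equation}

While $\beta_0X<r$, each good window multiplies $X$ by at least $1+(1-\gamma/8)\rho\beta_0\eta\ell$. The good windows that start in this range thus have total duration at most
\[
\frac{(1+o(1))\log(r/\varepsilon)}{(1-\gamma/8)\rho\beta_0}+\eta\ell
=\frac{1+o(1)}{(1-\gamma/8)(1+3\gamma/4)}
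\le\frac1{1+\gamma/2}\le1-\frac\gamma3 .
\]
The remaining good windows have total duration at least $\gamma/5$. By \eqref{eq:growth} they increase $X$ by at least $\frac78\rho r\cdot\frac\gamma5\ge\gamma\rho r/6$.
\end{proof}

\subsection{The generalization error}

By Lemmas~\ref{lem:instance} and~\ref{lem:traj}, $f$ agrees with $f_0$ at $W_T$. Integrating \eqref{eq:h} from $0$ to $\xi_k$ gives
\[
f(W_T,(k,j))=\phi_k+D_k\mathbf 1\{j\notin A\}-ra_j,\qquad D_k\ge\max\{0,\ r(\xi_k-2r/\beta_0)\},
\]
where $\phi_k$ and $D_k$ do not depend on $j$, and $\phi_k=\mathcal{O}(1)$ uniformly. We bound the contribution of each term to $\gen$.
\begin{itemize}
\item The empirical frequency of each type differs from $1/J$ by $\mathcal{O}(n^{-1/2})$ in expected absolute value. So the first term contributes $\mathcal{O}(n^{-1/2})$.
\item The second term vanishes on the sample, and at least half of all labels lie outside $A$. So it contributes at least $\frac1{2J}\bE\sum_kD_k$. By Lemma~\ref{lem:growth} this is at least $\gamma\rho r^2/(12J)-o(1)$.
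\item Since $a\ge0$, the third term contributes at least $-r\,\bE\|\bar a\|_1/(2n)=-\mathcal{O}(1/n)$.
\end{itemize}
Hence $\gen\ge\gamma\rho r^2/(13J)$ for large $n$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $z$ and two points $w,w'$ with gradients $g,g'$. Put $x=w-w'$ and $D=\Phi(g)-\Phi(g')$. Convexity and smoothness give $\|g-g'\|^2\le\beta\ip{g-g'}x$, which is equivalent to $\|g-g'-\beta x/2\|\le\beta\|x\|/2$. Since $\Phi$ is a projection,
\[
\|D\|^2\le\ip D{g-g'}\le\frac\beta2\big(\ip Dx+\|D\|\|x\|\big).
\]
Therefore
\[
\|x-\eta D\|^2\le\|x\|^2+2\eta\|D\|\|x\|-\Big(\frac{4\eta}\beta-\eta^2\Big)\|D\|^2\le\frac{\|x\|^2}{1-\eta\beta/4},
\]
where the last step maximizes over $\|D\|$. So each step of \eqref{eq:alg} is $\Lambda$-Lipschitz with $\Lambda=(1-\eta\beta/4)^{-1/2}$.

Let $W^{(i)}_T$ be the output when $z_i$ is replaced by an independent copy. Each of the $E$ steps that use index $i$ increases the distance between the two runs by at most $2\eta L$. Hence $\|W_T-W_T^{(i)}\|\le2\eta LE\Lambda^T=2L\tau\Lambda^T/n$, and
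\[
|\gen|=\Big|\frac1n\sum_{i=1}^n\bE\big[f(W_T^{(i)},z_i)-f(W_T,z_i)\big]\Big|\le\frac{2GL\tau}n\Lambda^T .
\]
Finally, $-\log(1-t)\le t/(1-t)$ gives $\Lambda^T\le\exp(\beta\tau/(8-2\eta\beta))$. \qed

For unclipped SGD with $\eta\beta\le2$, the same argument holds with $\Lambda=1$ and $L=G$. This is the bound of \citet{hardt2016}. It applies to the instance of Appendix~\ref{app:lower}, whose smoothness is $\mathcal{O}(\tau^{-1}\log n)$.

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

\paragraph{Part (a).} Let $d=9N$, so entries are clipped at $L/(3\sqrt N)$. Write $w=(w^0,w^1,\dots,w^4)$ with $w^0\in\R^N$ and $w^1,\dots,w^4\in\R^{2N}$. Define $P:\R^{2N}\to\R^N$ by $P(x',x'')=(x'-x'')/\sqrt2$. Then $PP^\top=I$, and $P$ annihilates constant vectors. Let $H$ be an orthogonal Hadamard matrix with entries $\pm N^{-1/2}$. With $v_k$ from \eqref{eq:v}, put
\[
B_0w=Hw^0,\qquad B_kw=\sum_{i=1}^4v_k(i)Pw^i .
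\]
Let $b_k$ equal $3L/(8\sqrt N)$ on all entries of the three blocks $i\in[4]\setminus\{k\}$, and $0$ elsewhere. Then $\|b_k\|=3\sqrt6L/8<0.92L\le G-5r$, and the first condition holds.

The entries of $\theta B_k^\top u$ have size at most $r/\sqrt{2N}<(\frac38-\frac13)L/\sqrt N$. Those of $B_0^\top y$ have size at most $3r/\sqrt N<L/(3\sqrt N)$. So clipping leaves blocks $0$ and $k$ unchanged and turns the other three into constant vectors. Hence $\alpha=1$ and $c_l=-v_l(k)v_k(k)$. This equals $-1/4$ for $l=k$ and $1/4$ otherwise, and the sum is $1/2=4\cdot\frac18$.

\paragraph{Common setup for (b) and (c).} Give each layer $2N+1$ coordinates: one offset coordinate, a working block $w^i\in\R^N$, and a memory block in $\R^N$. Then $d\le3mN$. Let $B_0$ read the memory block of layer $1$. For vectors $v_k\in\R^m$ of norm at most $1$, let $B_kw=\sum_iv_k(i)w^i$. Let $b_k$ be supported on the offset coordinates, where it equals a vector $\nu_k\in[0,\infty)^m$.

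If $\|\nu_k\|\le G-5r$, the first condition holds. In the second condition the gains are evaluated at a point within distance $5r$ of $\nu_k$, and
\begin{equation}\label{eq:c}
\alpha=\alpha_1,\qquad c_l=-\sum_{i=1}^m\alpha_i\,v_l(i)v_k(i).
\end{equation}
The gains are bounded above and below by positive constants, so a suitable $M$ exists. It remains to check the signs and the sum of the $c_l$.

\paragraph{Part (b).} The gains lie in $[L/(\sqrt mG),1]$, so the stated $M$ is valid. Use the vectors \eqref{eq:v} on the first four layers. Let $\nu_k(i)=G/2$ for $i\in[4]\setminus\{k\}$, and $\nu_k(i)=0$ otherwise. Then $\|\nu_k\|=\sqrt3G/2\le G-5r$.

Layer $k$ of the gradient has norm at most $4r<L/\sqrt m$, so $\alpha_k=1$. The other three of the first four layers have norm at least $G/2$, so their gains are at most $L/G<1/3$. By \eqref{eq:c}, $c_l\ge(1-2L/G)/4>0$ for $l\ne k$. Since $\sum_lv_l=(1,1,1,1)$,
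\[
\sum_lc_l=\frac12-\frac12\sum_{i\in[4]\setminus\{k\}}\alpha_i\ge\frac{1-3L/G}2=4\rho .
\]

\paragraph{Part (c).} After relabeling the layers, $\alpha_1/\alpha_2$ is not constant. By continuity there are $\nu_1,\nu_2$ of norm less than $G$, and numbers $\sigma>0$ and $\Lambda>1$, such that
\[
\Lambda\frac{\alpha_1(\nu_1)}{\alpha_2(\nu_1)}<\sigma^2<\frac1\Lambda\frac{\alpha_1(\nu_2)}{\alpha_2(\nu_2)} .
\]
Take $J=2$, $v_1=\omega(\Lambda,-\sigma,0,\dots,0)$ and $v_2=\omega(-1,\Lambda\sigma,0,\dots,0)$, where $\omega>0$ makes both norms at most $1$. By \eqref{eq:c}, $c_l=\omega^2\Lambda(\alpha_1+\sigma^2\alpha_2)>0$ for $l\ne k$, and
\[
c_1+c_2=\omega^2(\Lambda-1)\cdot
\begin{cases}
\sigma^2\alpha_2-\Lambda\alpha_1,&k=1,\\
\alpha_1-\Lambda\sigma^2\alpha_2,&k=2.
\end{cases}
\]
This is positive at $\nu_k$. For small enough $r$, we have $\|\nu_k\|\le G-5r$ and the sum stays above a constant $2\rho>0$ within distance $5r$ of $\nu_k$. None of these choices depends on $N$. \qed

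\section{Proof of Theorem~\ref{thm:dichotomy}(b)}\label{app:prop}

Suppose $\alpha_i=\omega_i\alpha_1$ with constants $\omega_i>0$. Dividing layer $i$ of $w$ by $\sqrt{\omega_i}$ turns \eqref{eq:alg} into SGD with the scalar, data-dependent step size $\eta\alpha_1$. After changing $G$ and $\eta$ by constant factors, it suffices to prove the following.

\begin{proposition}\label{prop:scalar}
Let $f(\cdot,z)$ be convex, differentiable and $G$-Lipschitz. Let $W_t=W_{t-1}-\eta_t\nabla f(W_{t-1},z_{i_t})$, where $\eta_t\in[0,\eta]$ may depend on $S_n$. Then $|\gen|\le CG^2\tau/\sqrt n$ for an absolute constant $C$.
\end{proposition}

We compare $W_t$ with a surrogate process, using the monotonicity argument of \citet{bassily2020}. We then symmetrize over the points reachable from a double sample, as in \citet{foster2019} and \citet{sachs2023}.

Let $P_z$ be the proximal map of $\eta f(\cdot,z)$. It is continuous and satisfies $P_zw=w-\eta\nabla f(P_zw,z)$. For compact $K$, write $\sigma_K(\xi)=\max_{w\in K}\ip\xi w$, and let $\xi\sim\mathcal N(0,I)$.

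\begin{lemma}[Talagrand; see {\citealp[Corollary 8.6.3]{vershynin2018}}]\label{lem:talagrand}
If a centered process $(Y_w)_{w\in K}$ has increments $Y_w-Y_{w'}$ of sub-Gaussian norm at most $b\|w-w'\|$, then $\bE\sup_{w\in K}Y_w\le Cb\,\bE\sigma_K(\xi)$.
\end{lemma}

\begin{lemma}\label{lem:width}
For every compact $K$ and every $z$, we have $\bE\big(\sigma_{P_zK}(\xi)-\sigma_K(\xi)\big)_+\le\eta G$.
\end{lemma}

\begin{proof}
By approximation we may assume that $K$ is finite. Let $y_1,y_2,\dots$ be the distinct points of $P_zK$, and put $g_i=\nabla f(y_i,z)/G$. Let $C_i$ be the set of $\xi$ for which $y_i$ is the unique maximizer of $\ip\xi\cdot$ on $P_zK$. These sets cover $\R^d$ up to a null set.

The translates $C_i+g_i$ are disjoint. Otherwise $\xi+g_i=\xi'+g_j$ for some $\xi\in C_i$, $\xi'\in C_j$ and $i\ne j$, and convexity gives the contradiction
\[
0<\ip{\xi-\xi'}{y_i-y_j}=-\ip{g_i-g_j}{y_i-y_j}\le0 .
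\]
Write $g(\xi)=g_i$ on $C_i$. The Gaussian measures of the translates sum to at most $1$, which says that $\bE\exp(-\ip\xi{g(\xi)}-\|g(\xi)\|^2/2)\le1$. Since $t_+\le e^{t-1}$ and $\|g(\xi)\|\le1$, we get $\bE(-\ip\xi{g(\xi)})_+\le1$. Finally $y_i+\eta Gg_i\in K$, so $\sigma_{P_zK}(\xi)-\sigma_K(\xi)\le-\eta G\ip\xi{g(\xi)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Define $\tilde W_0=0$ and $\tilde W_t=\tilde W_{t-1}-\eta_t\tilde g$, where $z=z_{i_t}$ and $\tilde g=\nabla f(P_z\tilde W_{t-1},z)$. Put $g=\nabla f(W_{t-1},z)$ and $x=W_{t-1}-\tilde W_{t-1}$. Convexity gives $\ip{g-\tilde g}{x+\eta\tilde g}\ge0$, so
\[
\|x-\eta_t(g-\tilde g)\|^2\le\|x\|^2+\eta_t\eta\big(2\ip{g-\tilde g}{\tilde g}+\|g-\tilde g\|^2\big)\le\|x\|^2+\eta^2G^2 .
\]
Thus $\|W_T-\tilde W_T\|\le G\eta\sqrt T\le G\tau/\sqrt n$. Replacing $W_T$ by $\tilde W_T$ changes the error by at most $2G^2\tau/\sqrt n$.

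Let $S_n'$ be an independent sample. Put $K_0=\{0\}$, and let $K_t$ be the union of the segments $[w,P_zw]$ over $w\in K_{t-1}$ and $z\in\{z_{i_t},z'_{i_t}\}$. Then $K_t$ is compact and contains $\tilde W_t$. The function $\sigma_{K_t}$ is the maximum of $\sigma_{K_{t-1}}$ and the two functions $\sigma_{P_zK_{t-1}}$. Lemma~\ref{lem:width} therefore gives $\bE_\xi\,\sigma_{K_T}(\xi)\le2G\tau$.

The set $K_T$ is unchanged when any $z_i$ and $z_i'$ are exchanged. Hence, with independent uniform signs $\epsilon_i$,
\[
\big|\bE[F_\mu(\tilde W_T)-F_{S_n}(\tilde W_T)]\big|\le\bE\sup_{w\in K_T}\frac1n\sum_{i=1}^n\epsilon_i\big(f(w,z_i')-f(w,z_i)\big).
\]
Given both samples, Hoeffding's inequality shows that Lemma~\ref{lem:talagrand} applies with $b=\mathcal{O}(G/\sqrt n)$. The right side is therefore $\mathcal{O}(G^2\tau/\sqrt n)$.
\end{proof}

\end{document}
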